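\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Static stabilization over networks]{Memory Is Not Needed to Stabilize Nonresonant Linear Plants over Networks with Bounded Delays and Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Controllers for unstable networked control systems usually store past commands in order to compensate for delays and dropouts. We show that stabilization by state feedback does not require this memory. The plant is linear and discrete in time, with an invertible state matrix. The network applies commands of bounded age, following a schedule that an adversary picks from an arbitrary shift-invariant set. We assume that some controllable eigenvalue is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. For a stabilizable, exponentially unstable continuous-time plant, this excludes at most countably many sampling periods. We prove that if any causal controller, with unlimited memory and acknowledgements, achieves an exponential decay rate $r_0<1$, then every rate in $(r_0,1)$ is achieved by a time-invariant, piecewise constant function of the current state. This holds from every initial state and every initial content of the network, and the closed loop is input-to-state stable. The same equivalence holds locally for nonlinear plants whose linearization satisfies the assumptions. These are existence results, and their constants are very large.
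\end{abstract}

\maketitle

\section{Introduction}

In a networked control system (NCS) the actuator executes commands computed from old measurements, and the network decides how old they are. When the plant is unstable, the usual remedy is memory: the controller records the commands it has sent, learns which of them were applied, and predicts the state. Borri, Pola and Di Benedetto \cite{BPD12} proposed to control unstable NCS with a much simpler device, a table that assigns an input to each quantized state. The linear space bound of their synthesis algorithm rests on this choice. They did not determine what is lost by it, and their later work \cite{BPD19} passes to dynamic controllers; see also \cite{ZMKA}. We determine the loss for the basic objective of stabilization.

The results on this question that we know of have two limitations.
\begin{itemize}
\item[(i)] Under time-varying delays, static designs come with sufficient conditions only, for instance the matrix inequalities for linear gains in \cite{Clo}. Linear designs can be strictly suboptimal: in an example of \cite{JDD}, a nonlinear controller that infers past delays decays faster than every linear one.
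\item[(ii)] Designs that tolerate long delays in exponentially unstable plants use memory or a clock. Linear time-invariant controllers have a bounded delay margin \cite{MM}, whereas periodic ones do not \cite{MD}. The closest static result is due to Sieber \cite{Sie}, who uses a relay to create a locally stable periodic motion in an unstable planar system with an arbitrarily long constant delay.
\end{itemize}

We work with a linear plant whose state is measured, whose state matrix is invertible, and which satisfies the nonresonance condition (H2) below. In this setting we remove both limitations.
\begin{itemize}
\item[(i')] For every shift-invariant network with bounded delays and dropouts, static symbolic controllers stabilize exponentially exactly when causal controllers do. When they do, the two classes have the same infimal decay rate.
\item[(ii')] The static controller has no clock and needs no initialization. It works from every state and every content of the network, and it tolerates disturbances and measurement errors.
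\end{itemize}
This is Theorem \ref{th:main}. We deduce practical stabilization by finite tables of the form used in \cite{BPD12}, and a local theorem for nonlinear plants. For closed sets of schedules we also obtain a networked linear counterpart of the principle that asymptotic controllability implies feedback stabilizability \cite{CLSS}.

For (i') we fill a sparse set of table entries at random. Such a table contains many copies of a given finite strategy, and a small adjustment of one command steers the plant into one of them. Signalling through small changes of the input is an old idea \cite{SA,SM}, and the search for a matching copy is the random coding argument for memories with defects \cite{KT}.

The main difficulty is (ii'). A run may begin anywhere, with packets in the network that contradict the table entry being read, and the adversary may try to sustain this confusion forever. The controller must therefore be self-stabilizing in the sense of Dijkstra \cite{Dij}. We achieve this by choosing the commands in general position and by making the random entries so sparse that no run can depend on them for long.

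We make no claim of efficiency. The overshoot and the resolution produced by the proof are very large. The bound on the delays is fixed before the resolution is chosen, so the bandwidth must be sufficient to keep that bound.

\section{Notation}

For integers $i\le j$ we write $[i;j]=\{i,\dots,j\}$. The infinity norm of a vector $x$ is $|x|$, and $\mathbb{B}(x,\rho)$ is the closed ball of radius $\rho$ about $x$. A vector $v$ is \emph{within relative error $\rho$} of $v'$ if $|v-v'|\le\rho|v'|$. The cardinality of a finite set $E$ is $\#E$.

A \emph{word} of length $t\ge0$ is a sequence $w=(w_1,\dots,w_t)$ in $\R^m$. We put $\|w\|=\max_i|w_i|$, which is zero for the empty word, and we write $ww'$ for concatenation. Given the plant matrices $A$ and $B$, the state reached from $x$ under $w$ is
\[
\Phi(x,w)=A^tx+\sum_{i=1}^tA^{t-i}Bw_i .
\]

\section{Networked Control Systems}

At each time $k\ge0$ the controller sends a \emph{packet} $v_k\in\R^m$. The state $x_k\in\R^n$ evolves according to
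\begin{equation}\label{eq:ncs}
x_{k+1}=Ax_k+Bu_k,\qquad u_k=v_{k-a_k},\qquad a_k\in[0;D],
\end{equation}
where $D\ge1$ is fixed. We say that the packet $v_{k-a_k}$ is \emph{applied} at time $k$, and we call $a_k$ its \emph{age}. The \emph{schedule} $(a_k)_{k\ge0}$ is an unknown element of a nonempty set $\mathcal{N}$. We assume only that $\mathcal{N}$ is shift-invariant: if $(a_k)_{k\geq 0}\in\mathcal{N}$, then $(a_{k+1})_{k\geq 0}\in\mathcal{N}$. The initial data $x_0,v_{-1},\dots,v_{-D}$ are arbitrary. The size of the NCS at time $k$ is
\[
S_k=\max\{|x_k|,|v_{k-1}|,\dots,|v_{k-D}|\}.
\]

This model covers bounded delays, bounded runs of dropouts with a holding actuator, variable transmission intervals and reordering. In the protocol of \cite{BPD12}, the sample taken in one iteration produces the input held during the next one, and an iteration lasts at most $N_{\max}$ steps. That protocol is of the form (\ref{eq:ncs}) with $D=2N_{\max}-1$, where a sample that is not transmitted corresponds to a packet that is never applied.

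We make two assumptions on the plant.
\begin{itemize}
\item[(H1)] The matrix $A$ is invertible.
\item[(H2)] There are $\lambda\in\mathbb{C}$ and a complex row vector $\ell$ with $\ell A=\lambda\ell$ and $\ell B\neq0$, such that $\lambda$ is not a root of any nonzero polynomial with coefficients in $\{-1,0,1\}$.
\end{itemize}
The condition on $\lambda$ holds if $|\lambda|\ge2$, and it holds if $\lambda$ is not an algebraic integer.

Suppose that (\ref{eq:ncs}) comes from sampling $\dot x=A_cx+B_cu$ with period $\tau$. Then (H1) always holds. If $\ell A_c=s\ell$ with $s\ne0$ and $\ell B_c\neq0$, then $\lambda=e^{\tau s}$ and $\ell B=s^{-1}(\lambda-1)\ell B_c$. Hence (H2) holds for all but countably many $\tau$. Every stabilizable plant with an eigenvalue of positive real part has such an $s$.

\section{Causal Controllers and Static Symbolic Controllers}

\begin{definition}
A \emph{causal controller} chooses $v_k$ as an arbitrary function of $k$, the initial data, the states $x_0,\dots,x_k$ and the ages $a_0,\dots,a_{k-1}$. It \emph{achieves the rate} $r$ if there is $M$ such that $S_k\le Mr^kS_0$ for all $k$, all initial data and all schedules in $\mathcal{N}$.
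\end{definition}

Exponential convergence needs finer and finer cells near the origin. We therefore use tables that repeat under a dilation, as logarithmic quantizers do \cite{EM}.

\begin{definition}
A \emph{static symbolic controller} $\kappa$ consists of a number $\Lambda>1$ and finitely many compact sets $Z\subseteq\R^n\setminus\{0\}$, the \emph{basic cells}, each with a value $v_Z\in\R^m$. The \emph{cells} $\Lambda^jZ$, $j\in\Z$, must cover $\R^n\setminus\{0\}$, and $\Lambda^jZ$ has the value $\Lambda^jv_Z$. We let $\kappa(x)$ be the set of values of the cells containing $x$, and $\kappa(0)=\{0\}$. A \emph{run} is a solution of (\ref{eq:ncs}) with a schedule in $\mathcal{N}$ and $v_k\in\kappa(x_k)$ for all $k\ge0$.
\end{definition}

Our estimates hold for all runs, so ties on the boundaries of cells may be broken by any rule. Any such rule gives a causal controller. We address the converse.

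\begin{problem}\label{pb}
Given a causal controller that achieves a rate $r_0<1$, and given $r\in(r_0,1)$, find a static symbolic controller that achieves the rate $r$.
\end{problem}

We use only the following consequence of the existence of the causal controller.
\begin{itemize}
\item[(C)] There is $M_0$ such that, for every horizon $t$ and every $x_0$, some causal controller started with zero initial packets ensures $S_t\le M_0r_0^t|x_0|$ for all schedules in $\mathcal{N}$.
\end{itemize}
Until Theorem \ref{th:main} we assume (H1), (H2) and (C), and we fix rates $0<r_0<r_1<r_2<r<1$.

\section{Symbolic Plans for NCS}\label{sec:plans}

In this section we extract from (C) finitely many finite strategies whose packets are in general position. Fix $\sigma>1$ transcendental over $\mathbb{Q}(\lambda)$, and let $\mathbb{F}=\mathbb{Q}(\lambda,\sigma)$. This field is countable.

\begin{definition}\label{def:str}
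Let $I$ be a finite set of nonnegative integers. The \emph{history} of length $t$ of a schedule in $\mathcal{N}$ lists, for each $s\in[0;t-1]$, the number $s-a_s$ if it belongs to $I$, and the symbol $*$ otherwise. A \emph{strategy on $I$} assigns a packet to each history whose length belongs to $I$. It is executed with zero initial packets, by sending the assigned packet at times in $I$ and zero at all other times.
\end{definition}

A strategy and a history determine the word of inputs applied so far.

Let $T_0\ge2D+1$. A \emph{plan} is a strategy on $[0;T_0-D-1]$, so after $T_0$ steps of a plan the network again holds only zeros. A plan \emph{contracts} $x$ if, started at $x$, it ensures $|x_{T_0}|<r_1^{T_0}|x|$ for every schedule.

If $T_0$ is large, every $x\ne0$ is contracted by some plan. Indeed, send $D$ zeros, and then follow the controller in (C) from $A^Dx$ with horizon $T_0-2D$. This defines a plan, because the ages $a_s$ with $D\le s<T_0-D$ can be read from the history. The final state has norm at most a constant times $r_0^{T_0}|x|$, and the constant does not depend on $T_0$ or $x$. We fix such a $T_0$.

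Contraction is an open condition on the pair formed by $x$ and the plan. Hence the shell $\Omega_0=\{1\le|x|\le\sigma\}$ is covered by finitely many sets, each of which is contracted by a nonempty open set of plans. From each of these open sets we choose \emph{two} plans, and we also choose a vector $b\in\R^m$. Let $V$ be the list of all the packets assigned by the chosen plans. We make the choices so that the numbers $\ell Bv$, for $v$ in $V$ and for $v=b$, are linearly independent over $\mathbb{F}$. This is possible because it excludes only countably many proper linear subspaces.

The \emph{letters} are the elements of
\[
\mathcal{A}=\{0\}\cup\{\sigma^jv:\ j\in\Z,\ v\in V\cup\{b\}\}.
\]
This set is closed, and its nonzero points are isolated. Linear independence, the transcendence of $\sigma$ and (H2), used in this order, give the following fact.
\begin{itemize}
\item[($\star$)] A nonempty finite sum of terms $\pm\lambda^i\sigma^j\ell Bv$, over distinct triples $(i,j,v)$ in $\Z^2\times(V\cup\{b\})$, is not zero. If some term has $v\ne b$, the sum is not in $\mathbb{F}\,\ell Bb$.
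\end{itemize}

\begin{lemma}\label{lem:free}
If $w\ne w'$ are words over $\mathcal{A}$ of the same length, then $\ell\Phi(0,w)\ne\ell\Phi(0,w')$. There is $\gamma>0$ such that, if this length is at most $4D+2$, then
\begin{equation}\label{eq:free}
|\Phi(0,w)-\Phi(0,w')|\ge\gamma\max\{|w_i|,|w'_i|:\ w_i\ne w'_i\}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from ($\star$). Suppose that the ratio of the left side of (\ref{eq:free}) to the maximum tends to zero along a sequence of pairs. Replace by zero the letters on which the two words agree, and scale by a power of $\sigma$ so that the maximum lies in $[1,\sigma]$. A subsequence converges to a pair of words over $\mathcal{A}$ with the same image under $\Phi(0,\cdot)$. These two words are distinct, because nonzero letters are isolated. This contradicts the first claim.
\end{proof}

A \emph{pattern} is a word over $\{0,b\}$ that begins with $b$. We call it
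\begin{itemize}
\item a \emph{corridor pattern} if its length is at most $3D+1$;
\item a \emph{writing pattern} if its length is in $[D+1;2D+1]$ and it has no $b$ after position $D+1$;
\item an \emph{exit pattern} if its length is in $[3D+2;4D+2]$.
\end{itemize}
We write $p(w)=\Phi(0,w)$ for a pattern $w$, and we define
\begin{align*}
R&=\{0\}\cup\{\sigma^jp(w):\ j\in\Z,\ w\text{ a corridor pattern}\},\\
F&=\{x:\ \Phi(x,w)\in R\text{ for some word $w$ over $\mathcal{A}$ of length at most }D+1\}.
\end{align*}
Both sets are invariant under multiplication by powers of $\sigma$, and $R\subseteq F$.

\begin{lemma}\label{lem:F}
The set $F$ is closed, and $p(w)\notin F$ for every exit pattern $w$.
\end{lemma}

\begin{proof}
Leading zeros do not change $\Phi(0,\cdot)$. Hence $x\in F$ if and only if
\[
A^tx=\Phi(0,w')-\Phi(0,w)
\]
for some $t\le D+1$ and some words $w,w'$ of length $3D+1$, where $w'$ is over $\{0,\sigma^jb\}$ for some $j$, and $w$ is over $\mathcal{A}$ and vanishes outside its last $t$ positions. This form is preserved if we replace by zero the letters on which $w$ and $w'$ agree. By (\ref{eq:free}), all the letters are then bounded by a constant times $|x|$. The sets of admissible $w$ and $w'$ are closed, so $F$ is closed.

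An exit pattern followed by any word over $\mathcal{A}$ is longer than $3D+1$ and begins with a nonzero letter. By Lemma \ref{lem:free}, it does not take $0$ into $R$.
\end{proof}

The set $F$ depends on the plans, and yet the plans must avoid it. This is why they were chosen in pairs.

\begin{proposition}\label{prop:plans}
There are $\gamma_1,C_0>0$ with the following property. Call $x$ \emph{safe} if $\dist(x,F)>\gamma_1|x|$. Then $p(w)$ is safe for every exit pattern $w$, and every $x\ne0$ is contracted by a chosen plan, scaled by a power of $\sigma$, for which:
\begin{itemize}
\item[(i)] every state reached from $x$ in at most $T_0+D$ steps, after some nonzero packet has been applied, is safe;
\item[(ii)] every packet sent in these steps has norm less than $C_0$ times the norm of the current state.
\end{itemize}
\end{proposition}

\begin{proof}
By scaling, we may take $x\in\Omega_0$. Consider a pair of chosen plans that contract $x$. We claim that for one of them all the states in (i) are outside $F$.

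Otherwise there are words $w^1,w^2$ over $\mathcal{A}$ with $\Phi(x,w^e)\in R$, such that the first nonzero letter of $w^e$ is a packet of plan $e$, for $e=1,2$. Applying $\ell$ and dividing by a power of $\lambda$, we get
\[
\ell x+\sum_i\lambda^{-i}\ell Bw^e_i\in\mathbb{F}\,\ell Bb,\qquad e=1,2.
\]
Subtract the two relations. By ($\star$), the two words have the same letters of the form $\sigma^jv$, $v\in V$, in the same positions. But the first such letters belong to different plans. This proves the claim.

Since $F$ is closed, the same plan works on a compact neighbourhood of $x$, where the states in (i) are bounded and stay at a positive distance from $F$. The remaining states have the form $A^tx$, and they are bounded away from zero by (H1). Since $0\in F$, a finite cover of $\Omega_0$ gives $\gamma_1$ and $C_0$. By Lemma \ref{lem:F}, we can decrease $\gamma_1$ so that the points of the exit patterns are safe.
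\end{proof}

From now on, $c$ and $C$ denote positive constants that depend only on the objects fixed so far. Their values may change from line to line.

Let $x$ be safe, and let $w$ be a word over $\mathcal{A}$ of length $t\le D+1$. Then
\begin{equation}\label{eq:safe}
\dist(\Phi(x,w),R)\ge c|x|,\qquad|\Phi(x,w)|\ge c\max\{|x|,\|w\|\}.
\end{equation}
For the first inequality, write $q\in R$ as $\Phi(x',w)$. Then $x'\in F$ and $\Phi(x,w)-q=A^t(x-x')$. For the second, combine the first with the bound $|\Phi(x,w)|\ge\gamma\|w\|-C|x|$, which follows from (\ref{eq:free}).

\section{Design of the Static Symbolic Controller}\label{sec:design}

The controller has three kinds of cells. Most cells send a very large packet, a \emph{kick}, which makes everything that happened before relatively small. After a kick the state passes through a \emph{corridor} around the points $p(w)$, where the old packets expire. The corridor then steers the state into a sparse set of \emph{marked} cells, whose values execute a long sequence of plans.

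We choose the parameters in the following order: a small $\rho>0$; a large power $\Lambda$ of $\sigma$; a large multiple $T$ of $T_0$; a small $\mu>0$. Each is subject to finitely many conditions involving the earlier ones. The constants $c,C$ depend on none of them. The notation $O(\cdot)$ refers to $\mu\to0$ with the other parameters fixed.

The \emph{corridor balls} are the sets $\mathbb{B}(p(w),\rho)$ for the corridor patterns $w$. By Lemma \ref{lem:free} and Proposition \ref{prop:plans}, the following holds for small $\rho$. The corridor balls are pairwise disjoint, and they contain neither $0$ nor a safe point. Moreover:
\begin{itemize}
\item[(E)] Let $w$ be a writing pattern and $y\in\mathbb{B}(p(w),\rho)$. As $w'$ ranges over the words for which $ww'$ is an exit pattern, the states $\Phi(y,w')$ are safe, and the numbers $\sigma^j\ell\Phi(y,w')$ are nonzero and distinct for distinct pairs $(j,w')$.
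\end{itemize}
For large $\Lambda$, the corridor balls lie in the interior of the shell
\[
\Omega=\{x:\ \Lambda^{-1/2}\le|x|\le\Lambda^{1/2}\}.
\]

\subsection{Programs}

Let $I_T$ be the set of $i\in[0;T-1]$ whose remainder modulo $T_0$ is less than $T_0-D$. Fix a writing pattern $w$. A \emph{program} consists of one strategy on $I_T$ for each word $w'$ that completes $w$ to a pattern of length $3D+2$.

A \emph{node} is a pair $\nu=(w',h)$, where $w'$ is such a completion and $h$ is a history for $I_T$ of length at most $T+D$. The length of $h$ is the \emph{depth} of $\nu$, and $\nu$ is \emph{terminal} if its depth is at least $T$. Given a program and a point $y$, we let $\xi_\nu$ be the state reached from $\Phi(y,w')$ along $h$. The \emph{packet of $\nu$} is the packet that the strategy sends after $h$.

\begin{lemma}\label{lem:prog}
There are $\eta>0$ and finitely many programs such that, for every writing pattern $w$ and every $y\in\mathbb{B}(p(w),\rho)$, one of these programs satisfies:
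\begin{itemize}
\item[(i)] every packet is within relative error $\rho$ of a letter;
\item[(ii)] for every node $\nu$, each $x\in\mathbb{B}(\xi_\nu,\eta)$ is safe, $\eta\le|x|\le1/\eta$, and the packet of $\nu$ has norm at most $C_0|x|$;
\item[(iii)] the sets $\Lambda^j\mathbb{B}(\xi_\nu,\eta)$ are disjoint for distinct pairs $(j,\nu)$;
\item[(iv)] $|\xi_\nu|+\eta\le Cr_1^T$ for every node of depth $T$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $w$ and $y$. From each state $\Phi(y,w')$, execute $T/T_0$ plans in succession. Each is the plan given by Proposition \ref{prop:plans} for the state at which it begins. Since $\mathcal{N}$ is shift-invariant, this defines a program.

All the states $\xi_\nu$ are safe. Indeed, a plan begun at $z$ applies a nonzero packet at its step $D$ at the latest, so Proposition \ref{prop:plans}(i) covers all its states except $z,Az,\dots,A^Dz$. These are covered by the same statement for the preceding plan, or by (E) for the first plan. Also, the packet of $\nu$ has norm less than $C_0|\xi_\nu|$, and $|\xi_\nu|<Cr_1^T$ at depth $T$.

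We now perturb the packets of the nodes with depth in $I_T$, independently of each other. These packets are nonzero letters, so small perturbations satisfy (i) and preserve the properties just listed. Each number $\ell\xi_\nu$ is an affine function of the perturbations. The perturbation at a node $\beta$ enters it through $q(\lambda)\ell B$. Here $q$ is the polynomial with coefficients in $\{0,1\}$ that records the steps, counted backwards from $\nu$, at which the packet of $\beta$ was applied.

Suppose that $\ell\xi_\nu=\Lambda^j\ell\xi_{\nu'}$ identically. We show that $j=0$ and $\nu=\nu'$. If no packet with number in $I_T$ has been applied at either node, this follows from (E). Otherwise, (H2) and the transcendence of $\sigma$ imply that $j=0$, and that the packets of the same nodes were applied at the same steps, counted backwards. Let $\beta$ be the node whose packet was applied first. Both $\nu$ and $\nu'$ descend from $\beta$, and $\ell\xi_\beta\ne0$ by (E). Between $\beta$ and the first application of its packet, the two histories have $d$ and $d'$ zero inputs, say, and afterwards they have the same inputs. Hence $\lambda^d\ell\xi_\beta=\lambda^{d'}\ell\xi_\beta$. By (H2) we get $d=d'$, and so $\nu=\nu'$.

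Thus a generic small perturbation makes the points $\Lambda^j\xi_\nu$ distinct for distinct $(j,\nu)$. The perturbed program satisfies (i)--(iv), with some $\eta>0$, for all points in a neighbourhood of $y$. Compactness of the balls completes the proof.
\end{proof}

Let $V^*$ consist of $0$ and of the vectors $\Lambda^{-j}v$, where $v$ is a packet of one of these programs and $\Lambda^j\Omega$ meets $\{\eta\le|x|\le1/\eta\}$. This is a finite set that does not depend on $\mu$.

\subsection{Cells and marks}

Intersect the closed cubes of the grid $\mu\Z^n$ with each corridor ball, and with the closure of the rest of $\Omega$. The nonempty intersections are the basic cells. There are $O(\mu^{-n})$ of them. Those cut from corridor balls, and their dilates, are the \emph{corridor cells}. A basic cell cut from the ball of a writing pattern is a \emph{writing cell}.

A \emph{marking} assigns a value $v\in V^*$ to some of the basic cells. We allow this only if every point $x$ of the cell is safe and satisfies $|v|\le C_0|x|$. If $Z$ is marked with $v$, then $\Lambda^jZ$ is marked with $\Lambda^jv$.

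Writing cells will send packets $(1+s)b$, where the \emph{offset} $s$ belongs to
\[
\Theta=\mu\Z\cap[-\sqrt\mu,\sqrt\mu].
\]
By (H1) there is $J_0$, independent of $\mu$, such that for each writing cell $Z$ at most $J_0$ writing cells $Z'$ satisfy $A^iZ'\cap Z\neq\varnothing$ for some $i\in[1;D]$.

Let $Z$ be a writing cell whose pattern has length $t$. Fix a point $y\in Z$ and a program for $y$ from Lemma \ref{lem:prog}. Let $L\subseteq\Theta$ with $\#L\le J_0$; it will list the offsets that may already be in the network. Regard $s$ as a variable. A \emph{scenario} is a word of length $3D+2-t$ in which each entry is $0$, or $(1+s')b$ with $s'\in L$, or $(1+s)b$, and in which $(1+s)b$ occurs at least once.

Deleting the offsets from a scenario gives a completion $w'$ of the pattern. For each node $\nu=(w',h)$, the corresponding \emph{target} is the set of states reached from $Z$ by applying the scenario and then the inputs of the program along $h$.

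\begin{definition}
An offset $s\in\Theta$ is \emph{good} for $(Z,L)$ if, for all scenarios and nodes:
\begin{itemize}
\item every cell meeting a target of a nonterminal node is marked with the packet of that node;
\item every cell meeting a target of a terminal node is unmarked.
\end{itemize}
\end{definition}

The number of targets is $O(1)$. Each has diameter $O(\mu)$ and lies within $O(\sqrt\mu)$ of its point $\xi_\nu$. For small $\mu$, the cells meeting it are therefore contained in $\mathbb{B}(\xi_\nu,\eta)$. In particular they are not corridor cells. The total number of these cells, for given $Z,L,s$, is bounded by an integer $J$ independent of $\mu$. We put
\[
Q=4J(n+1),\qquad W=Q(D+1),\qquad V_W=\{\Lambda^jv:\ v\in V^*,\ |j|\le2W\}.
\]
A basic cell $Z$ is \emph{recurrent} if $\Phi(x,w)\in\Lambda^jZ$ for some $x\in Z$, some $|j|\le2W$ and some word $w$ over $V_W$ with length in $[1;W]$.

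\begin{proposition}\label{prop:mark}
For every sufficiently small $\mu$ there is a marking such that:
\begin{itemize}
\item[(i)] no recurrent cell is marked;
\item[(ii)] every pair $(Z,L)$ has a good offset;
\item[(iii)] no trajectory that begins in $\Omega$ and is driven by a word of length $W$ over $V_W$ meets cells $\Lambda^jZ$, $|j|\le2W$, for $Q$ different marked basic cells $Z$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\pi=\mu^{1/(4J)}$. Mark each nonrecurrent basic cell that consists of safe points with probability $\pi$, choosing its value uniformly among the allowed ones. The value $0$ is always allowed. Make these choices independently. Then (i) holds.

We turn to (ii). On a recurrent cell we have
\[
(\lambda^t-\Lambda^j)\ell x=-\ell\Phi(0,w)+O(\mu),
\]
where $t\ge1$ is the length of $w$. The factor $\lambda^t-\Lambda^j$ is not zero, by (H2) if $j=0$ and by transcendence otherwise. So on recurrent cells, $\ell x$ lies within $O(\mu)$ of a finite set that does not depend on $\mu$.

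Fix $(Z,L)$. As $s$ varies, each target is translated with a constant velocity. The image of this velocity under $\ell$ is $q(\lambda)\ell Bb$, where $q$ is one of finitely many nonzero polynomials with coefficients in $\{0,1\}$. By (H2) it is bounded away from zero. Only boundedly many shells $\Lambda^j\Omega$ are involved, by Lemma \ref{lem:prog}(ii). It follows that only $O(1)$ offsets make a target meet a dilate of a recurrent cell, and only $O(1)$ offsets make a target meet a dilate of any one given basic cell.

We can therefore select greedily at least $c'\mu^{-1/2}$ offsets that involve no recurrent cell and involve pairwise disjoint sets of basic cells. Here $c'>0$ does not depend on $\mu$, $Z$ or $L$. Each selected offset is good if at most $J$ basic cells have a prescribed status. The prescriptions are consistent by Lemma \ref{lem:prog}(iii), and the prescribed values are allowed by Lemma \ref{lem:prog}(ii). Hence the selected offsets are good independently, each with probability at least $(\pi/\#V^*)^J$.

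The probability that none is good is at most $\exp(-c''\mu^{-1/4})$, with $c''>0$ independent of $\mu$. The number of pairs $(Z,L)$ is bounded by a power of $1/\mu$. Thus (ii) holds with probability tending to one.

For (iii), there are $O(\mu^{-n})$ choices of an initial basic cell and a word. For each choice, the trajectories meet $O(1)$ of the cells in question. So (iii) fails with probability $O(\mu^{-n}\pi^Q)=O(\mu)$.
\end{proof}

Fix such a marking. We define the offset $s(Z)$ of a writing cell by induction on the length $t$ of its pattern. Let $L(Z)$ be the set of offsets $s(Z')$ of the writing cells $Z'$ whose pattern has length $t'<t$ and which satisfy $A^{t-t'}Z'\cap Z\ne\varnothing$. Then $\#L(Z)\le J_0$, and we let $s(Z)$ be a good offset for $(Z,L(Z))$.

\begin{definition}\label{def:kappa}
The controller $\kappa$ gives a basic cell $Z$ the value
\begin{itemize}
\item $(1+s(Z))b$, if $Z$ is a writing cell;
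\item $0$, if $Z$ is any other corridor cell;
\item its mark, if $Z$ is marked;
\item $\Lambda b$, in all other cases.
\end{itemize}
Packets of the first kind, and their dilates, are \emph{writes}. A packet $\Lambda^jb$ that comes from a cell of the last kind is a \emph{kick of level $j$}.
\end{definition}

For $\sqrt\mu\le\rho$, the construction gives three properties.
\begin{itemize}
\item[(P1)] Every value of $\kappa$ is within relative error $\rho$ of a letter.
\item[(P2)] A packet sent from $x$ that is not a kick has norm at most $C|x|$.
\item[(P3)] A kick of level $j$ is sent only from states with $\Lambda^{j-3/2}\le|x|\le\Lambda^{j-1/2}$.
\end{itemize}
In particular, every run satisfies
\begin{equation}\label{eq:crude}
|v_k|\le C\Lambda^{3/2}|x_k|,\qquad S_{k+1}\le C\Lambda^{3/2}S_k\qquad(k\geq 0).
\end{equation}

\section{Global and Robust Stabilization}

We now analyse an arbitrary run of $\kappa$. We show that it enters the corridor properly within a bounded time, and that from then on it passes through contracting cycles. The first lemma says that the state cannot collapse in one step.

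\begin{lemma}\label{lem:drop}
Every run satisfies $|x_{k+1}|\ge c|x_k|$ for $k\ge2D$.
\end{lemma}

\begin{proof}
If $u_k=0$, this follows from (H1). Otherwise $u_k=v_i\neq0$ with $i=k-a_k\ge D$. The inputs $u_i,\dots,u_k$ were all sent by $\kappa$. Let $w$ be the word of letters that approximates them according to (P1), and let $\theta=\max\{|x_i|,\|w\|\}$. Then
\[
|x_k|\le C\theta,\qquad|x_{k+1}-\Phi(x_i,w)|\le C\rho\theta.
\]
For small $\rho$ it suffices to show that $|\Phi(x_i,w)|\ge c\theta$. There are three cases.

If $v_i$ comes from a marked cell, then $x_i$ is safe and (\ref{eq:safe}) applies.

If $v_i$ comes from a corridor cell, then $x_i$ is within $C\rho|x_i|$ of $\Phi(0,w^1)$, where $w^1$ is a dilated corridor pattern and $\|w^1\|\ge c|x_i|$. Apply (\ref{eq:free}) to $w^1w$ and the zero word.

If $v_i$ is a kick, then $|x_i|\le C\Lambda^{-1/2}\|w\|$ by (P3). Apply (\ref{eq:free}) to $w$ and the zero word, and take $\Lambda$ large.
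\end{proof}

Choose $\varepsilon=c\rho$ so small that errors of size $\varepsilon$ in a state and in each of the next $3D+1$ inputs cause errors smaller than $\rho$ in all the resulting states. We require $\sqrt\mu\,|b|\le\varepsilon$.

\begin{definition}
A time $k$ is a \emph{start of level $j$} of a run if $|x_k-\Lambda^jBb|\le\varepsilon\Lambda^j$, and every packet $v_i$ with $i<k$ that is applied at time $k$ or later is within $\varepsilon\Lambda^j$ of $0$ or of $\Lambda^jb$.
\end{definition}

\begin{lemma}\label{lem:start}
If a kick sent at a time $i\ge3D$ is ever applied, then there is a start in $[i+1;i+2D+1]$.
\end{lemma}

\begin{proof}
Let the kick be applied at time $k\le i+D$. By (P3),
\[
|x_{k+1}-Ax_k|=|Bv_i|\ge c\Lambda^{1/2}|x_i|>0.
\]
Hence there is $s\in[i;k]$ with $|x_{s+1}|\ge\Gamma|x_s|>0$, where $\Gamma=(c\Lambda^{1/2})^{1/(D+1)}$. This number is as large as we wish when $\Lambda$ is large.

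By Lemma \ref{lem:drop}, the states $x_{s-D},\dots,x_s$ have norm at most $C|x_s|$. By (P2), so do those of the packets $v_{s-D},\dots,v_s$ that are not kicks. Thus $u_s$ is a kick, of level $j$ say, and $|x_s|\le C\Lambda^j/\Gamma$. It follows that $x_{s+1}$ is within $\varepsilon\Lambda^j$ of $\Lambda^jBb$. By (P3), each of $v_{s-D},\dots,v_s$ either has norm at most $\varepsilon\Lambda^j$ or is a kick of level $j$ or $j+1$. If none of these kicks of level $j+1$ is applied after time $s$, then $s+1$ is a start.

Otherwise, let $s'\in[s+1;s+D]$ be the first time after $s$ at which a kick of level greater than $j$ is applied. By (P2) and induction, $x_{s-D},\dots,x_{s'}$ have norm at most $C\Lambda^j$. Each packet sent from these states has norm at most $C\Lambda^j$ or equals $\Lambda^{j+1}b$. For large $\Lambda$, the time $s'+1$ is then a start of level $j+1$.
\end{proof}

\begin{lemma}\label{lem:capture}
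There is $K$, depending on $\kappa$ but not on the run, such that every run either has $S_{4D}=0$ or has a start in $[3D+1;K]$.
\end{lemma}

\begin{proof}
If $x_{4D}=0$, then $x_{2D}=\dots=x_{4D}=0$ by Lemma \ref{lem:drop}, and $S_{4D}=0$. Otherwise $x_k\ne0$ for all $k\ge4D$. By Lemma \ref{lem:start}, it suffices to bound the length of an interval $[4D;K']$ during which no kick is applied.

On such an interval, (P2) and Lemma \ref{lem:drop} give
\begin{equation}\label{eq:ratio}
|u_k|\le C|x_k|,\qquad c|x_k|\le|x_{k+1}|\le C|x_k|.
\end{equation}
Call a time $k$ in the interval a \emph{visit} if $v_k$ comes from a corridor cell or from a marked cell. Any $D+1$ consecutive times in the interval contain a visit, because the packet applied at the last of them was sent at one of them.

Let $i<i'$ be consecutive visits, and let $w$ be the word of letters that approximates $u_i,\dots,u_{i'-1}$. Its length is at most $D+1$. By (\ref{eq:ratio}), we have $|x_{i'}-\Phi(x_i,w)|\le C\rho|x_i|$.

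Suppose that $i'$ is a corridor visit. Then $\dist(\Phi(x_i,w),R)\le C\rho|x_i|$. For small $\rho$, (\ref{eq:safe}) shows that $x_i$ is not safe, so $i$ is a corridor visit too. Let $w^1$ and $w^2$ be the dilated patterns of the two visits. Then
\[
|\Phi(0,w^1w)-\Phi(0,w^2)|\le C\rho\|w^1\|.
\]
If $w^2$ were shorter than $w^1w$, we could pad it with leading zeros. The two words would then differ in their first letter, and this would contradict (\ref{eq:free}) for small $\rho$. Hence $w^2$ is longer than $w^1$.

So all corridor visits precede all marked visits, and there are at most $3D+1$ of them. If the interval is long enough, there is consequently a time $i_0\ge5D$, bounded in terms of $D$, from which on all visits are marked and all applied packets come from marked cells.

Suppose that $K'\ge i_0+W$. Dilate the run so that the cell used at time $i_0$ is basic. For large $\Lambda$, (\ref{eq:ratio}) shows that the dilation exponents of the cells used during $[i_0-D;i_0+W]$ differ from one another by at most $W+D+1\le2W$. The interval $[i_0;i_0+W]$ contains at least $Q$ marked visits. If two of them used dilates of the same basic cell, that cell would be recurrent, contrary to Proposition \ref{prop:mark}(i). So they use $Q$ different basic cells, contrary to Proposition \ref{prop:mark}(iii). Therefore $K'<i_0+W$.
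\end{proof}

\begin{lemma}\label{lem:cycle}
If $k$ is a start, there is a start $k'\in[k+T;k+T+5D+2]$ with $|x_{k'}|\le r_2^{k'-k}|x_k|$.
\end{lemma}

\begin{proof}
By dilation we may assume that the level is $0$. Call the time $k+t-1$ \emph{stage} $t$. By induction and the choice of $\varepsilon$, the state at each stage $t\in[1;3D+1]$ is in the interior of the corridor ball of a pattern of length $t$. The input at stage $t$ is within $\varepsilon$ of $0$ or of $b$, and it supplies letter $t+1$ of the pattern.

Packets sent before stage $1$ are not applied after stage $D$, and the packets sent at stages $1,\dots,D$ are zero. So the input at each stage in $[D+1;3D+1]$ is either exactly zero or a write sent since stage $D+1$. A write is sent at a stage $t\in[D+1;2D+1]$ if and only if none of these writes has been applied before stage $t$. It follows that one of them is applied, at stage $2D+1$ at the latest.

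Among the writes of these stages that are ever applied, take the one sent last. Let it be sent from the cell $Z$ at stage $t$. The inputs from stage $D+1$ up to, but excluding, stage $t$ are zero, so the offsets of the earlier writes belong to $L(Z)$. Hence the inputs at stages $t,\dots,3D+1$ form a scenario for $(Z,L(Z))$ with $s=s(Z)$. The packets sent at stages $2D+2,\dots,3D+1$ are zero, so at stage $3D+2$ the network holds only zeros.

We now use the fact that $s(Z)$ is good. By induction on the depth, from stage $3D+2$ on the state lies in the target of the node given by the actual history, and $\kappa$ sends the packet of that node. This continues up to time $k_1=k+3D+1+T$. At that time the network again holds only zeros, and Lemma \ref{lem:prog}(iv) gives $S_{k_1}\le Cr_1^T$.

At the times in $[k_1;k_1+D]$, as long as no kick has been applied, the state lies in a target of a terminal node, and so a kick is sent. One of these kicks is applied by time $k_1+D$. Write $i$ for the time at which it is sent. Lemma \ref{lem:start} gives a start $k'>i\ge k_1$. Its proof places this start at most $D+1$ steps after the application of the kick, so $k'\le k_1+2D+1=k+T+5D+2$. Since $|x_k|\ge c$, the bound (\ref{eq:crude}) gives
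\[
|x_{k'}|\le C(C\Lambda^{3/2})^{2D+1}r_1^T|x_k|\le r_2^{T+5D+2}|x_k|\le r_2^{k'-k}|x_k|.
\]
The middle inequality is the condition that we impose on $T$. It can be met because $T$ is chosen after $\Lambda$ and $r_1<r_2$.
\end{proof}

We can now solve Problem \ref{pb}. A \emph{$\delta$-perturbed run} is a solution of
\[
x_{k+1}=Ax_k+Bv_{k-a_k}+d_k,\qquad v_k\in\kappa(x_k+e_k),\qquad|d_k|,|e_k|\le\delta,
\]
with a schedule in $\mathcal{N}$.

\begin{theorem}\label{th:main}
Let the plant satisfy (H1) and (H2), and let $\mathcal{N}$ be a nonempty shift-invariant set of schedules with ages in $[0;D]$. Suppose that a causal controller achieves a rate $r_0\in(0,1)$ or, more generally, that (C) holds with this $r_0$. Then for every $r\in(r_0,1)$ there are a static symbolic controller and a constant $M$ such that, for all initial data and all $\delta\ge0$, every $\delta$-perturbed run satisfies
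\begin{equation}\label{eq:iss}
S_k\le M(r^kS_0+\delta)\qquad(k\ge0).
\end{equation}
\end{theorem}

\begin{proof}
Let $\kappa$ be the controller of Definition \ref{def:kappa}. Consider first an unperturbed run. If $S_{4D}=0$, the run is zero from then on. Otherwise Lemmas \ref{lem:capture} and \ref{lem:cycle} give an infinite sequence of starts. The first is in $[3D+1;K]$, the gaps are bounded, and $r_2^{-k}|x_k|$ does not increase along the sequence. At these starts, $S_k\le C\Lambda^{3/2}|x_k|$ by Lemma \ref{lem:drop} and (\ref{eq:crude}). Using (\ref{eq:crude}) on the initial interval and between starts, we find $M_1$ such that all runs satisfy $S_k\le M_1r_2^kS_0$.

Robustness follows from a standard compactness argument for difference inclusions, cf.\ \cite{KTe}. Choose $H$ with $M_1r_2^H<r^H$. We claim that there is $\delta_0>0$ such that
\begin{equation}\label{eq:block}
S_H\le r^HS_0\quad\text{whenever }|d_k|,|e_k|\le\delta_0S_0\text{ for all }k<H.
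\end{equation}
If not, dilation gives a sequence of counterexamples with $S_0\in[1,\Lambda]$ and perturbations tending to zero. They are bounded up to time $H$, and we may assume that they share their first $H$ ages. The graph of $\kappa$ is closed, because the cells are closed, they are locally finite away from the origin, and the values at $x$ are bounded by a constant times $|x|$. A subsequence therefore converges to the beginning of an unperturbed run with $S_H\ge r^HS_0>0$. This is a contradiction.

For $k\le H$, every $\delta$-perturbed run satisfies $S_k\le M_2(S_0+\delta)$ with a constant $M_2$. We use this when $\delta>\delta_0S_0$, and (\ref{eq:block}) otherwise, to get $S_H\le r^HS_0+M_3\delta$ in all cases. Since $\mathcal{N}$ is shift-invariant, this inequality can be iterated, and (\ref{eq:iss}) follows.
\end{proof}

The next result gives controllers in the form used in \cite{BPD12}.

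\begin{corollary}
Under the assumptions of Theorem \ref{th:main}, for every $r\in(r_0,1)$ there is $M$ with the following property. For all $\mu_x,\mu_u>0$ there is a table $\mu_x\Z^n\to\mu_u\Z^m$ which, evaluated at a grid point nearest to the state, ensures
\[
|x_k|\le M(r^kS_0+\mu_x+\mu_u)
\]
for all initial data and all schedules in $\mathcal{N}$. From a bounded set of initial data, only finitely many entries of the table are used.
\end{corollary}

\begin{proof}
At each grid point choose a value of $\kappa$ and round it to $\mu_u\Z^m$. The two roundings act as perturbations $e_k$ and $d_k$, so (\ref{eq:iss}) applies.
\end{proof}

If $\mathcal{N}$ is closed in the product topology, mere convergence under a causal controller is enough.

\begin{corollary}
Assume (H1) and (H2), and let $\mathcal{N}$ be closed and shift-invariant. Suppose that some causal controller, started with zero initial packets, ensures $S_k\to0$ for every $x_0$ and every schedule in $\mathcal{N}$. Then a static symbolic controller ensures (\ref{eq:iss}) for some $r<1$.
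\end{corollary}

\begin{proof}
Let $|x_0|=1$. Run the causal controller until $S_k$ is so small that, after $D$ further zero packets, the state has norm less than $1/2$. Then send those zeros. The stopping time is a locally constant function of the schedule, and it is bounded because $\mathcal{N}$ is compact.

Regard the packets and the stopping time as functions of the past ages. The same functions work for all initial states near $x_0$, so finitely many of them suffice for the unit sphere. By scaling and repeating them, we halve the state within a bounded time and with a bounded overshoot, again and again. Hence (C) holds for some $r_0<1$, and Theorem \ref{th:main} applies.
\end{proof}

We end this section with nonlinear plants.

\begin{theorem}
Replace the plant in (\ref{eq:ncs}) by $x_{k+1}=f(x_k,u_k)$, where $f$ is defined near the origin and $f(0,0)=0$. Suppose that $f$ is differentiable at the origin and that its derivative $(A,B)$ satisfies (H1) and (H2). Suppose that a causal controller ensures $S_k\le M_0r_0^kS_0$, with $r_0\in(0,1)$, for all schedules in $\mathcal{N}$ and all sufficiently small initial data. Then for every $r\in(r_0,1)$ there are a static symbolic controller and $M$ such that $S_k\le Mr^kS_0$ for all schedules in $\mathcal{N}$ and all sufficiently small initial data.
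\end{theorem}

\begin{proof}
Fix a horizon $t$ and $x_0\ne0$. A causal controller for the linear plant knows the past ages, so it can simulate the nonlinear closed loop started at $\theta x_0$ with zero initial packets. Let it send the simulated packets divided by $\theta$. Up to time $t$, the linear state and the simulated state divided by $\theta$ differ by $o(1)$ as $\theta\to0$, uniformly in the schedule. Hence $(A,B)$ satisfies (C) with the constant $M_0+1$.

Take $\kappa$, $H$ and $\delta_0$ from the proof of Theorem \ref{th:main}, and apply $\kappa$ to the nonlinear plant. If $S_0$ is small, the states and packets of the first $H$ steps are bounded by a constant times $S_0$. The remainders $d_k=f(x_k,u_k)-Ax_k-Bu_k$ are then at most $\delta_0S_0$. So (\ref{eq:block}) gives $S_H\le r^HS_0$, and we iterate.
\end{proof}

\section{An Illustrative Example}

Let $(A,B)$ be controllable and satisfy (H1) and (H2). Fix any $D\ge1$ and any $L_0\ge n+2D+2$. Let $\mathcal{N}$ consist of the schedules in which every stretch of $L_0$ steps contains $n+2D+2$ consecutive steps of equal age. Outside these calm periods, delays and dropouts are arbitrary within the bound $D$. The positions of the calm periods and the delays during them are unknown.

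Choose $G$ with $(A+BG)^n=0$. Consider the causal controller that sends $v_0=0$ and, at each time $k\ge1$, sets $d=a_{k-1}$, predicts $x_{k+d}$ as if the age remained $d$, and sends $G$ times the prediction. If a calm period begins at time $k_0$, then $u_{k+d}=Gx_{k+d}$ for $k\in[k_0+1;k_0+n+D+1]$. It follows that $S_{k_0+n+D+1}=0$, and the NCS stays at zero afterwards. This controller achieves every positive rate. By Theorem \ref{th:main}, for every $r\in(0,1)$ a single static symbolic controller achieves the rate $r$ over the whole of $\mathcal{N}$, and in particular for all constant delays in $[0;D]$.

For comparison, take the plant $x_{k+1}=2x_k+u_k$. With the constant delay $1$, a linear gain $g$ gives the characteristic polynomial $z^2-2z-g$. Its roots add up to $2$, so they cannot both lie in the open unit disc. No static linear feedback tolerates even one step of delay, whereas a static symbolic controller can be designed for any given bound $D$.

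\section{Conclusions}

For linear plants satisfying (H1) and (H2), we showed that memory, clocks and acknowledgements do not enlarge the class of shift-invariant networks with bounded ages over which exponential stabilization by state feedback is possible. They do not improve the infimal decay rate either. The static controller is globally and robustly stabilizing, and the equivalence extends locally to nonlinear plants. Memory may still reduce the overshoot, the resolution and the sensitivity to noise, and we have not determined by how much. We also do not know whether (H2) can be removed, or whether an analogous result holds from all initial conditions for prefix-independent automata specifications.

\end{document}
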